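# The Price of a Pivot: Tight Depth Bounds for Global Reasoning with Soft Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Relating distant nodes in few layers is a basic goal of graph learning. FloydNet pursues it by attending over pivot nodes, which doubles its receptive field in every layer. We determine how much of this receptive field can be used. We study FloydNets of any fixed order, with layer or RMS normalization, exact arithmetic and no unique node identifiers.

With bounded width and weights, deciding with constant margin whether two nodes of an $N$-node graph are connected takes $\Theta(\log^2N)$ layers. More generally, at constant width, with parameters bounded by $W$ and attention weights bounded by $2^{-h}$, it takes $\Omega(\log N+h^2/\log W)$ layers. One repeated multiplicative block attains this bound whenever $W\ge 2+\ln(N/2^h)$.

With bounded width and weights, and either order two or GELU activations, the $\log^2N$ bound holds even for margin $2^{-\sqrt N}$, because the signal of a shallower network decays exponentially with distance. With bounded width and weights we also prove that logarithmic depth sees only constant-radius statistics of low-degree graphs, up to error $1/N$, and that matching $k$-FWL with constant margin needs $\Omega(N\log N)$ layers.

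## 1 Introduction

Many graph problems require combining information from distant nodes. Message passing moves information one edge per layer, and the signal can fade exponentially on the way. This effect is known as over-squashing (Alon & Yahav, 2021; Di Giovanni et al., 2023).

FloydNet (Yu et al., 2026) instead keeps a state for every pair $(u,v)$ and updates it by attending to the routes $u\rightsquigarrow p\rightsquigarrow v$. Its authors state two guarantees. The first is **long-range propagation**: $L$ layers cover paths of length $2^L$, which they offer as a remedy for over-squashing. The second is **expressive power**: the order-$k$ model matches the $k$-FWL test. Both concern what an output can depend on. Neither says how strong the dependence is.

Strength matters because softmax averages. A path of length $2^t$ offers about $2^t$ useful pivots. If no pivot gets attention above $2^{-h}$, composing two paths shrinks the signal by about $2^{t-h}$, and further layers are needed to restore it. We prove that this cost must be paid **at every doubling**, whatever algorithm the network implements.

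In the model of Section 2, we obtain three kinds of result.

1. **A tight depth law.** We bound the depth needed to detect paths of length $r$, and give matching constant-width networks (Theorems 1 and 5). With bounded width and weights it is $\Theta(\log r\cdot\log N)$. To our knowledge, the earlier lower bounds for connectivity that apply to such networks are logarithmic.

2. **Exponential over-squashing.** With bounded width and weights, order two or GELU, and $L$ below a small multiple of $\log^2N$, the signal decays exponentially on the length scale $2^{O(1+L/\log N)}$ (Theorem 2). This fails at order three with ReLU (Proposition 6).

3. **Limits beyond connectivity.** With bounded width and weights, logarithmic depth collapses to local statistics on low-degree graphs (Theorem 3), and matching $k$-FWL needs superlinear depth (Theorem 4).

## 2 The FloydNet Model

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $x_+=\max(x,0)$. The order $k\ge2$ is fixed, and arithmetic is exact.

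### 2.1 Initialization and Readout

The input is a graph on $N$ nodes, possibly labelled. Each $k$-tuple $\vec e$ of nodes has a state $R_{\vec e}$. Its initial value is any function of the ordered, labelled subgraph induced on $\vec e$, including equalities between entries.

The output $f(G,\vec e)$ is a real affine function of the final state. A query $(u,v)$ is read at $(u,v,\dots,v)$. The SuperNode of Yu et al. is an isolated node SN with its own label, counted in $N$. Graph-level outputs are read at $(\mathrm{SN},\dots,\mathrm{SN})$.

### 2.2 The FloydBlock

Each of $L\ge1$ blocks computes

$$R'=R+\mathrm{PivotalAttention}(\mathrm{Norm}(R)),\qquad R^{+}=R'+\mathrm{FFN}(\mathrm{Norm}(R')).$$

Norm is LayerNorm or RMSNorm with a fixed stabilizer $\varepsilon\in(0,1/8]$. The FFN has one hidden layer, with GELU or ReLU.

Write $\vec e[i\leftarrow p]$ for $\vec e$ with entry $i$ replaced by the pivot $p$. In each head, the query is an affine image of the normalized state of $\vec e$. The key and the value $\mathbf v_p$ of pivot $p$ combine affine images of the normalized states of $\vec e[1\leftarrow p],\dots,\vec e[k\leftarrow p]$. The combination is a sum (*additive*) or a coordinatewise product (*multiplicative*). The logit $a_p$ is the scaled inner product of query and key, and the head returns

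$$\sum_p w_p\mathbf v_p,\qquad w_p=e^{a_p}\Big/\sum_q e^{a_q}.$$

An affine map merges the heads.

A network has **size $(d,W)$**, with $W\ge2$, if all its widths are at most $d$ and all parameters and initial coordinates lie in $[-W,W]$. Parameters may depend on $N$ and on the block. Constants in our bounds may depend on $k$ and $\varepsilon$.

### 2.3 Diffuse Attention and Reach

A network is **$h$-diffuse** on a graph if all its attention weights on that graph are at most $2^{-h}$, where $h\ge 0$. If the logits of each query have spread (maximum minus minimum) at most $\beta$, every weight is at most $e^\beta/N$. Normalization bounds the logits in terms of $d$ and $W$. Hence **for fixed $d$ and $W$, every network is $(\log N-O(1))$-diffuse on every graph.**

A network has **reach $r$** if, on all $N$-node graphs and for all distinct $u,v$, it outputs at least $1$ when $\mathrm{dist}(u,v)\le r$ and at most $0$ when no path exists. It **decides connectivity** if it has reach $N-1$.

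For $N\ge2r+3$, let $Q_r$ consist of two disjoint paths with $r$ edges each, together with isolated nodes. Let $u,v$ be the first and last nodes of one path, and $v'$ the last node of the other. The **signal at distance $r$** is the absolute difference between the outputs at $(u,v)$ and $(u,v')$. Reach $r$ requires signal at least $1$.

## 3 Theoretical Analysis of Depth

Put $\Lambda=(dW)^{c_0}$, where $c_0=c_0(k,\varepsilon)$ is a sufficiently large constant. Complete proofs are in Appendices A and B.

**Theorem 1** (Every Doubling Has a Price)**.** *Let $r\ge2$, $N\ge2r+3$ and $T=\lceil\log r\rceil$. If a network of size $(d,W)$ is $h$-diffuse on $Q_r$, its signal at distance $r$ is at most*

$$\Lambda^{L+2}\binom LT\,2^{-\Phi},\qquad \Phi=\sum_{t=1}^T(h-t)_+. \tag{1}$$

*Consequently, reach $r$ requires*

$$L=\Omega\!\left(T+\frac{h\min(T,h)}{\log(dW)}\right). \tag{2}$$

*Bound (1) also holds for the difference between the graph-level outputs on one $(2r+2)$-cycle and on two $(r+1)$-cycles, both padded to $N$ nodes, if the network is $h$-diffuse on both.*

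*Proof Sketch.* Exchanging the two paths beyond a cut is invisible to a tuple that avoids a window at the cut. A pivot outside the window leaves it intact, and a pivot inside leaves half of it free. The window must be halved $T$ times, and at level $t$ it holds attention mass at most $2^{t-h}$. $\square$

The second pair of graphs is a tour and two subtours, as in the Traveling Salesman Problem. The proof allows each node to be labelled with its position along its path, so identifiers shared by only two nodes do not help.

**Corollary (Many Sharp Layers).** *Fix $\gamma\in(0,1)$. If a network decides connectivity and $L\log(dW)=o(\log^2N)$, then on some input at least $(\gamma-o(1))\log N$ of its blocks have an attention weight above $N^{-\gamma}$.*

For fixed $d$ and $W$, (1) leaves room for a quasi-polynomially small signal at logarithmic depth. In the configuration that Yu et al. use, the signal is far smaller.

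**Theorem 2** (Exponential Over-Squashing)**.** *Fix $d$ and $W$, and suppose that $k=2$ or that the activation is GELU. There are constants $c,C>0$ such that, for large $N$, all $L\le c\log^2N$ and all $2\le r\le(N-3)/2$, the signal at distance $r$ is at most*

$$N\,2^{-r/\xi},\qquad \xi=2^{C(1+L/\log N)}.$$

*In particular, deciding connectivity with margin $2^{-\sqrt N}$ in place of $1$ still requires $\Omega(\log^2N)$ blocks.*

*Proof Sketch.* The two pivots at a given position cancel to first order, so the signals of two segments multiply. This preserves exponential decay while the prefactor is well below $N$, which lasts for $\Omega(\log N)$ blocks. Since states are polylogarithmically bounded, the prefactor can then be reset at the cost of halving the decay rate. $\square$

We next turn to arbitrary tasks. Let $\mathcal N_\rho(\vec e)$ be the labelled subgraph induced on the nodes within distance $\rho$ of $\vec e$, with the entries marked in order. Two graphs are **$\rho$-alike** if some bijection $p\mapsto p'$ of their nodes satisfies $\mathcal N_\rho(p)\cong\mathcal N_\rho(p')$ for all $p$.

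**Theorem 3** (Logarithmic Depth Is Local)**.** *For all $\gamma,C>0$ there are constants $\rho$ and $\kappa>0$ such that the following holds for large $N$. Let $G,G'$ be $\rho$-alike $N$-node graphs of maximum degree at most $N^\kappa$. If a network with $L\log(dW)\le C\log N$ is $(\gamma\log N)$-diffuse on both, then*

$$\mathcal N_\rho(\vec e)\cong\mathcal N_\rho(\vec e\,')\quad\Longrightarrow\quad |f(G,\vec e)-f(G',\vec e\,')|\le1/N .$$

*Proof Sketch.* In the classical locality argument, each move divides the matched radius by three. Here only pivots near the tuple force that loss, and their attention mass is $N^{-\Omega(1)}$. $\square$

**Theorem 4** (The Depth of k-FWL Expressiveness)**.** *For infinitely many $N$ there are two bounded-degree $N$-node graphs, distinguished by $k$-FWL, with the following property. Any order-$k$ network that is $h$-diffuse on both, and whose graph-level outputs on them differ by at least $1$, has*

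$$L=\Omega\big(N+Nh/\log(dW)\big).$$

*For fixed $d$ and $W$, this is $\Omega(N\log N)$.*

*Proof Sketch.* On a Cai–Fürer–Immerman graph over a thin strip, a separating wall must advance $\Omega(N)$ times. At any moment only $O(1)$ pivots advance it. $\square$

By contrast, 2-FWL stabilizes in $O(N)$ rounds on every $N$-node graph (Döring & Neuen, 2026).

## 4 Matching Constructions

Two questions remain: whether (2) is attained, and whether Theorem 2 needs its hypothesis. The networks below answer both within the model of Section 2, including normalization and residual connections. Proofs are in Appendix C.

### 4.1 Attaining the Depth Law

**Theorem 5** (Optimal Depth)**.** *Let $2\le r\le N$ and $T=\lceil\log r\rceil$.*

*(a) Let $0\le h\le\log N$, $\beta=\ln(N/2^h)$ and $W\ge2+\beta$. There is a single-head multiplicative block of size $(4,W)$, with either activation, that has logit spread at most $\beta$ and is therefore $h$-diffuse. Repeating it $O(T+h\min(T,h)/\log W)$ times gives reach $r$.*

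*(b) For large $N$ and any $W\ge2$, there is an additive ReLU network of size $(O(1),W)$ that is $(\log N-1)$-diffuse and has reach $r$ with $O(T+T\log N/\log W)$ blocks.*

*Proof Sketch.* Attention composes known paths, and the FFNs amplify the result. In (a), growing the radius by a factor of at most $3/2$ at a time leaves $\Omega(2^t)$ useful pivots at scale $2^t$. In (b), the product of two relations is extracted from the first-order term of the softmax. $\square$

Table 1: Optimal depth at a sufficiently large constant width, from Theorems 1 and 5. The upper bound in the third row is multiplicative. The other rows hold for both combinations, with ReLU in the additive case.

| Parameters | Logit spread | Reach $r$ | Connectivity |
|---|---|---|---|
| $W=O(1)$ | $O(1)$, automatically | $\Theta(\log r\log N)$ | $\Theta(\log^2N)$ |
| $W=2+\ln N$ | $\le c\ln N$, fixed $0<c<1$ | $\Theta\big(\frac{\log r\log N}{\log\log N}\big)$ | $\Theta\big(\frac{\log^2N}{\log\log N}\big)$ |
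| $W=2+\ln N$ | $\le\ln N$ | $\Theta(\log r)$ | $\Theta(\log N)$ |
| $W=N^{\Theta(1)}$ | unrestricted | $\Theta(\log r)$ | $\Theta(\log N)$ |

The middle rows show a sharp threshold: spread $\ln N$ gives logarithmic depth, and spread $0.99\ln N$ does not.

### 4.2 Order Three with ReLU

**Proposition 6.** *For $2\le r\le N$, there is an additive ReLU network of order three and size $(O(1),2)$, with $\lceil\log r\rceil+1$ blocks, that outputs $0$ on disconnected pairs and at least $N^{-O(\log r)}$ on pairs at distance at most $r$.*

Thus, at constant size and depth $\lceil\log N\rceil+1$, the best signal at distance $\lfloor N/3\rfloor$ is $2^{-\Theta(\log^2N)}$ for order three with ReLU. It is $2^{-\Omega(N)}$ for order two, and for every fixed order with GELU.

## 5 Related Work

### 5.1 Depth Bounds for Connectivity

Logarithmic-depth transformers can decide connectivity (Sanford et al., 2024a,b; Merrill & Sabharwal, 2025). These constructions use node identifiers and sharp attention. The matching lower bounds of Sanford et al. rest on a conjecture about parallel computation. Ye et al. (2025) prove a tight reach of $3^L$ for disentangled transformers with nonnegative weights.

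Our bounds resemble the $\Omega(\log^2N)$ monotone depth bound of Karchmer & Wigderson (1990) and the $N^{\Omega(\log r)}$ bound for symmetric formulas of He & Rossman (2023). Those results concern Boolean models. Our networks are real-valued, non-monotone and free to reuse intermediate values.

### 5.2 Softmax Dispersion and Pebble Games

Hahn (2020) showed that one token has influence $O(1/N)$ on a fixed soft-attention network, and Veličković et al. (2025) showed that bounded logits force attention to disperse. Chiang & Cholak (2022) proposed scaling logits by $\log N$. A single factor $1/N$ gives only a logarithmic depth bound. We show that these losses compound.

The bijections in Appendix A adapt classical strategies from bijective games (Hella, 1996), Hanf locality (Hella et al., 1999), and the graphs of Cai et al. (1992) and Fürer (2001). Bounding differences between network outputs through matchings is due to work such as Chuang & Jegelka (2022) and Chen et al. (2022). The step added here is to count the pivots that weaken a strategy and charge each weakening its attention mass. The exponential weights in Appendix B are in the spirit of Lieb & Robinson (1972).

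## 6 Conclusion and Future Work

FloydNet's receptive field grows as $2^L$, but with bounded width and weights each doubling of its reach costs $\Theta(\log N)$ layers. With multiplicative attention, a logit spread of $\ln N$ removes this overhead.

The bounds are asymptotic and do not contradict the experiments of Yu et al. They do not cover unique identifiers, random node features, global structural encodings, batch normalization or rounding effects. We leave open whether additive attention attains (2) throughout the range $h=o(\log N)$, and whether Theorem 4 is tight for $k=2$.

# Appendix

## A Formal Proofs of Theorems 1, 3 and 4

### A.1 One Block

**Lemma 1.** *Consider a block acting on two $N$-node graphs, with all attention weights at most $\alpha$. Fix tuples $\vec e,\vec e\,'$, a bijection $\pi$ between the node sets, and a set $P$ of pivots. Suppose that before the block:*

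- *the states of $\vec e$ and $\vec e\,'$ differ by at most $\delta$;*
- *for every $i$, the states of $\vec e[i\leftarrow p]$ and $\vec e\,'[i\leftarrow\pi p]$ differ by at most $\delta$ if $p\notin P$, and by at most $\Delta$ if $p\in P$.*

*Then after the block the states of $\vec e$ and $\vec e\,'$ differ by at most $\Lambda\big(\delta+\min(1,\alpha|P|)\Delta\big)$.*

*Proof.* Write poly for $(dW)^{O(1)}$. On $\mathbb R^d$, the map $x\mapsto x/\sqrt{\|x\|_2^2/d+\varepsilon}$ is bounded by $\sqrt d$ and is $\varepsilon^{-1/2}$-Lipschitz in Euclidean norm. Centering is an orthogonal projection. So Norm is poly-bounded and poly-Lipschitz. The same then holds for logits and values, which are polynomials of degree at most $k+1$ in normalized states.

Fix a head, and use primes for the quantities at $(\vec e\,',\pi p)$. With $\delta_p=\delta+\Delta\mathbf 1[p\in P]$, both $|a_p-a'_p|$ and $\|\mathbf v_p-\mathbf v'_p\|$ are at most $\mathrm{poly}\cdot\delta_p$.

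Let $Z,Z'$ be the softmax denominators and let $\mu=(w+w')/2$. Jensen's inequality gives

$$\sum_pw'_p(a_p-a'_p)\le\ln(Z/Z')\le\sum_pw_p(a_p-a'_p),$$

so $|\ln(Z/Z')|\le2\sum_p\mu_p|a_p-a'_p|$. The logarithmic mean is at most the arithmetic mean, so $|w_p-w'_p|\le\mu_p|\ln w_p-\ln w'_p|$. Therefore

$$\sum_p|w_p-w'_p|\le3\sum_p\mu_p|a_p-a'_p|.$$

The head outputs thus differ by at most

$$\sum_pw_p\|\mathbf v_p-\mathbf v'_p\|+\sum_p|w_p-w'_p|\,\|\mathbf v'_p\|\le\mathrm{poly}\cdot(\delta+\mu(P)\Delta),$$

and $\mu(P)\le\min(1,\alpha|P|)$. The rest of the block is a poly-Lipschitz function of the old state and the head outputs. $\square$

### A.2 Ladders

**Definition 1** (Ladder)**.** *A ladder with widths $s_1\le\dots\le s_T$ is a sequence of relations $\sim_0,\dots,\sim_T$ between the $k$-tuples of two $N$-node graphs $G,G'$. The relation $\sim_0$ contains all pairs. Whenever $t\ge1$ and $\vec e\sim_t\vec e\,'$:*

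1. *the two tuples have the same initial state;*
2. *there are a bijection $\pi$ and a set $P$ of at most $s_t$ pivots such that, for every $i$, the tuples $\vec e[i\leftarrow p]$ and $\vec e\,'[i\leftarrow\pi p]$ are related by $\sim_t$ if $p\notin P$, and by $\sim_{t-1}$ if $p\in P$.*

**Lemma 2.** *Suppose that, on $G$ and $G'$, all attention weights outside some $L_0$ blocks are at most $2^{-h}$. If $\vec e\sim_T\vec e\,'$ in a ladder, then*

$$|f(G,\vec e)-f(G',\vec e\,')|\le\Lambda^{L+2}\binom LT\prod_{t=L_0+1}^T\min(1,s_t2^{-h}).$$

*Proof.* Let $\alpha_\ell$ be the largest attention weight in block $\ell$. Let $D_\ell(t)$ be the largest difference between the states of $\sim_t$-related tuples after $\ell$ blocks. Then $D_0(0)\le2W\le\Lambda$, and $D_0(t)=0$ for $t\ge1$. Lemma 1 gives $D_\ell(0)\le\Lambda D_{\ell-1}(0)$ and, for $t\ge 1$,

$$D_\ell(t)\le\Lambda\big(D_{\ell-1}(t)+\min(1,s_t\alpha_\ell)D_{\ell-1}(t-1)\big).$$

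By induction,

$$D_L(T)\le\Lambda^{L+1}\sum_{1\le\ell_1<\dots<\ell_T\le L}\ \prod_{t=1}^T\min(1,s_t\alpha_{\ell_t}).$$

In each product, at most $L_0$ factors come from exceptional blocks. Bound these by $1$. Since the widths are nondecreasing, the worst case is that they are the first $L_0$ factors. The readout contributes one more factor $\Lambda$. $\square$

### A.3 Proof of Theorem 1 and Its Corollary

Name the path nodes of $Q_r$ by $(x,\pm)$, where $x\in\{0,\dots,r\}$ is the *position*. For a *cut* $j\in\{0,\dots,r-1\}$, let $\tau_j$ swap $(x,+)$ and $(x,-)$ for all $x>j$ and fix all other nodes. It preserves adjacency and non-adjacency, except between positions $j$ and $j+1$.

Take $G=G'=Q_r$. For $1\le t\le T$, declare $\vec e\sim_t\vec e\,'$ if there is $j\ge0$ with $j+2^{t-1}<r$ such that $\vec e\,'=\tau_j\vec e$ and no entry of $\vec e$ has its position in the *window* $\{j+1,\dots,j+2^{t-1}\}$.

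Position $j+1$ is unoccupied, so the initial states agree. Let $P$ be the $2^t$ nodes in the window. For $t=1$, take $\pi=\tau_j$. For $t\ge2$, put $j'=j+2^{t-2}$ and take $\pi=\tau_{j'}$. The maps $\tau_j$ and $\tau_{j'}$ agree except on the left half of the window. There are three cases.

- If $p$ is outside the window, the cut $j$ still witnesses $\sim_t$.
- If $p$ is in the right half, the left half stays free, and $j$ witnesses $\sim_{t-1}$.
- If $p$ is in the left half, the right half stays free, and $j'$ witnesses $\sim_{t-1}$.

So this is a ladder with $s_t=2^t$. Since $2^{T-1}<r$, the cut $0$ shows that $(u,v,\dots,v)\sim_T(u,v',\dots,v')$. Lemma 2 with $L_0=0$ gives (1).

Signal at least $1$ forces $L\ge T$ and $3L\log(2\Lambda)\ge\Phi$. For $h\ge2$, the terms with $t\le h/2$ give $\Phi\ge h\min(T,h)/8$. For $h<2$, the bound $L\ge T$ suffices. This proves (2).

For the cycles, add the edges $(r,\pm)(0,\pm)$ to $G$ and the edges $(r,\mp)(0,\pm)$ to $G'$. Every $\tau_j$ maps the former to the latter. The same ladder therefore works, and it relates the SuperNode tuple to itself at level $T$.

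For the corollary, take $r=\lfloor(N-3)/2\rfloor$ and $h=\gamma\log N$, so that $h\le T$ for large $N$. If $L_0$ blocks have a weight above $2^{-h}$, Lemma 2 gives

$$\tfrac12(h-L_0-1)_+^2\le3L\log(2\Lambda)=o(\log^2N).\qquad\square$$

### A.4 Proof of Theorem 3

Choose a constant $C'$ with $\Lambda^{L+2}2^L\le N^{C'}$. Put

$$T=\lceil2(C'+1)/\gamma\rceil,\qquad \rho_t=(3^{t-1}-1)/2,\qquad \rho=\rho_T,\qquad\kappa=\gamma3^{-T}.$$

Every ball of radius $3^{T-1}$ has $O(N^{\gamma/3})$ nodes. For $t\ge1$, let $\vec e\sim_t\vec e\,'$ mean $\mathcal N_{\rho_t}(\vec e)\cong\mathcal N_{\rho_t}(\vec e\,')$. Such an isomorphism restricts to subtuples and to smaller radii. In particular, the initial states agree.

Fix $\vec e\sim_t\vec e\,'$. Call a node *far* if its distance from the tuple in its graph exceeds $2\rho_t+1=3^{t-1}$. Restrict the bijection witnessing $\rho$-alikeness to the pairs $(p,p')$ in which both nodes are far. For these pairs, $\mathcal N_{\rho_t}(\vec e,p)$ is the disjoint union of $\mathcal N_{\rho_t}(\vec e)$ and $\mathcal N_{\rho_t}(p)$, so it is isomorphic to $\mathcal N_{\rho_t}(\vec e\,',p')$. These pivots preserve $\sim_t$. The set $P$ of unmatched nodes has size $O(N^{\gamma/3})\le N^{\gamma/2}$.

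For $t=1$, extend the matching arbitrarily. For $t\ge2$, put $\sigma=\rho_{t-1}$, so that $\rho_t=3\sigma+1$. We claim that the isomorphism types of $\mathcal N_\sigma(\vec e,p)$ and of $\mathcal N_\sigma(\vec e\,',p')$ form equal multisets as $p$ and $p'$ range over all nodes.

The isomorphism of the $(3\sigma+1)$-neighborhoods matches the nodes within distance $2\sigma+1$ of the tuples. It preserves these types, and hence also the types of $\mathcal N_\sigma(p)$. The graphs are $\sigma$-alike, so the remaining nodes have equal multisets of types of $\mathcal N_\sigma(p)$. For those nodes $\mathcal N_\sigma(\vec e,p)$ is a disjoint union. This proves the claim.

Our partial matching preserves the types in the claim, so it extends to a bijection that preserves them. All pivots then preserve $\sim_{t-1}$. We have a ladder with widths $N^{\gamma/2}$, and Lemma 2 bounds the output difference by $N^{C'-\gamma T/2}\le1/N$. $\square$

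### A.5 Proof of Theorem 4

**The graphs.** Let $n\ge4k$. Let $B$ be the graph on $\{1,\dots,n\}$ in which $v,w$ are adjacent when $0<|v-w|\le k$. It has treewidth $k$. Call a set of $k$ consecutive vertices a *wall*. Deleting at most $k$ vertices leaves $B$ connected unless they form a wall.

For $x\in\{0,\dots,n\}$, define $X_x$ as follows. Its nodes are the pairs $(v,F)$, where $F$ is a set of edges of $B$ at $v$, of odd size if $v=x$ and of even size otherwise. We say that $(v,F)$ lies over $v$. Join $(v,F)$ and $(w,F')$ when $vw$ is an edge of $B$ belonging to both or neither of $F,F'$. Add SN. We compare $X_0$ and $X_1$, which have bounded degree and the same number $N=\Theta(n)$ of nodes.

We use two standard facts. First, toggling the edges of an $x$–$y$ path gives an isomorphism $X_y\to X_x$. It keeps each node over its vertex and fixes all nodes over vertices off the path.

Second, $\hom(B,X_0)>\hom(B,X_1)$ (Roberson, 2022). Indeed, the homomorphisms lying over a given endomorphism of $B$ solve a linear system over $\mathbb F_2$. The system for $X_0$ is the homogeneous version of the one for $X_1$. Over the identity the latter is unsolvable, as summing its parity equations shows. Graphs equivalent under $k$-FWL have equal homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010). So $k$-FWL distinguishes $X_0$ from $X_1$.

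**The ladder.** Put $T=\lfloor n/4\rfloor\le n/2-k$. For a tuple $\vec e$ of $X_0$, let $Z$ be the set of vertices under its entries. For $1\le t\le T$, declare $\vec e\sim_t\vec e\,'$ if there are

- a vertex $x\notin Z$ whose component $K$ in $B-Z$ has at least $t$ vertices, and
- an isomorphism $X_x\to X_1$ that keeps nodes over their vertices and maps $\vec e$ to $\vec e\,'$.

These relations are nested. Since $x\notin Z$, the tuple $\vec e$ induces the same subgraph in $X_0$ and $X_x$, so the initial states agree.

Let $P$ consist of the nodes over vertices $v$ with $|v-z|\le1$ for some $z\in Z$. Then $|P|\le3k4^k$. Let $\pi$ fix SN. This pivot can only shrink $Z$, so it preserves $\sim_t$.

For each vertex $v$, choose $y\in K\setminus\{v\}$ as follows. If $Z$ is a wall, choose any. Otherwise choose the largest element of $K$ when $v\le n/2$, and the smallest when $v>n/2$. Toggling a path inside $K$ gives an isomorphism $X_y\to X_1$ that still maps $\vec e$ to $\vec e\,'$. Use it to define $\pi$ over $v$. No choice of $y$ exists only if $K=\{v\}$. In that case $t=1$ and the nodes over $v$ lie in $P$, so any bijection over $v$ will do.

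Let $p$ lie over $v$, and let $Z_i$ be the set under $\vec e[i\leftarrow p]$. Then $y\notin Z_i$. If $Z_i$ is not a wall, the component of $y$ has at least $n-k\ge T$ vertices, so $\sim_t$ persists. If $Z_i$ is a wall, then $p\in P$ because $k\ge2$, and there are two cases.

- If $Z$ is a wall, then $Z_i$ is $Z$ shifted by at most one. The interval $K$ loses at most an endpoint.
- If $Z$ is not a wall, then $y$ is among the $k+1$ outermost vertices at the end farther from $v$. Its side of $Z_i$ has at least $n/2-k\ge T$ vertices.

In both cases $\sim_{t-1}$ holds. The SuperNode tuple is related to itself at level $T$. By Lemma 2, an output difference of $1$ forces $L\ge T$ and $3L\log(2\Lambda)\ge T\,(h-\log(3k4^k))$. Together these give the theorem. $\square$

## B Formal Proof of Theorem 2

Here constants may also depend on $d$ and $W$. We work on $Q_r$, with the commuting involutions $\tau_j$ of Appendix A.3.

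### B.1 Mixed Differences

For a function $u$ on tuples, put $\partial_ju=(u-u\circ\tau_j)/2$. These operators commute, and $\partial_j^2=\partial_j$.

A *gap* of a tuple is an interval between consecutive occupied positions. Its length is the difference of its endpoints. All cuts in one gap act identically on the tuple. For a set $A$ of gaps, let $\partial_A$ be the product of one $\partial_j$ from each gap, and let $\mathrm{len}(A)$ be their total length.

For $m\ge1$ and $\lambda\ge0$, call $u$ **$(m,\lambda)$-decaying** if, for every tuple and every nonempty set $A$ of its gaps,

$$\|\partial_Au\|\le m^{|A|}\,2^{-\lambda\,\mathrm{len}(A)}\quad\text{at that tuple}.$$

**Lemma 3.** *Let $u$ be $(m,\lambda)$-decaying on tuples of length at most $k+1$. Let $F$ be smooth, with derivatives of orders $1,\dots,k$ bounded by a constant on a convex set containing the range of $u$. Then $\|\partial_A(F\circ u)\|=O(m^{|A|}2^{-\lambda\,\mathrm{len}(A)})$. When $|A|=1$, it suffices that $F$ be Lipschitz.*

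*Proof.* Index the $2^{|A|}$ flipped copies of the tuple by $\{\pm1\}^A$, and extend $u$ multilinearly to a function $\tilde u$ on $[-1,1]^A$. Its values lie in the convex set. For nonempty $A'\subseteq A$, its mixed derivative $D_{A'}\tilde u$ is a convex combination of values of $\pm\partial_{A'}u$.

Up to sign, $\partial_A(F\circ u)$ is the average of $D_A(F\circ\tilde u)$ over the cube. By the chain rule, this derivative is a sum over partitions of $A$. Each term is a derivative of $F$ applied to the vectors $D_{A'}\tilde u$, one for each part $A'$. Their bounds multiply to $m^{|A|}2^{-\lambda\,\mathrm{len}(A)}$. The Lipschitz case is immediate. $\square$

### B.2 One Block

**Lemma 4.** *Under the hypotheses of Theorem 2, there is a constant $C_1\ge2$ with the following property. If $R$ is $(m,\lambda)$-decaying before a block and $\lambda\ge3m/N$, it is $(C_1m,\lambda-3m/N)$-decaying after the block.*

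*Proof.* Put $u(\vec e,p)=(R_{\vec e},R_{\vec e[1\leftarrow p]},\dots,R_{\vec e[k\leftarrow p]})$. The block has the form

$$M_{\vec e}=\frac1N\sum_pF(u(\vec e,p)),\qquad R^+_{\vec e}=\Psi(R_{\vec e},M_{\vec e}),$$

where $F$ lists $(e^{a_p}\mathbf v_p,e^{a_p})$ for every head.

Norm is bounded and has bounded derivatives of each order, so the same holds for $F$. The vector $M$ lies in a fixed box on which the softmax denominators are bounded away from zero. For $M$ in this box, $\Psi$ is Lipschitz. With GELU, its derivatives of orders $1,\dots,k$ are bounded as well.

**Step 1: $u$ is $(m,\lambda)$-decaying.** Each component of $u$ is the state of a subtuple. Let $A$ be a set of gaps of $(\vec e,p)$. A cut outside the span of the subtuple acts on it either as the identity or as the automorphism exchanging the two paths. In both cases the corresponding difference vanishes, by equivariance. If no such cut occurs, then $\partial_A$ acts as $\partial_{A'}$, where $A'$ consists of the gaps of the subtuple that contain gaps of $A$. Since $|A'|\le|A|$ and $\mathrm{len}(A')\ge\mathrm{len}(A)$, the bound follows. So Lemma 3 applies to $\phi=F\circ u$.

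**Step 2: averaging over pivots.** Now let $A$ be a nonempty set of gaps of $\vec e$, and put $b=m^{|A|}2^{-\lambda\,\mathrm{len}(A)}$. Every $\tau_j$ permutes the two pivots at a given position. Their contribution to $N\partial_AM$ is therefore the sum of $\partial_A\phi(\vec e,p)$ over both, for any choice of representative cuts.

If $p$ is isolated, or its position is not interior to a gap in $A$, then $A$ is also a set of gaps of $(\vec e,p)$. Such a pivot contributes $O(b)$.

Suppose instead that position $z$ is interior to a gap in $A$. Represent that gap by the cut $z-1$. The map $\tau_{z-1}\tau_z$ fixes $\vec e$ and swaps the two pivots at $z$. As operators on functions,

$$(1+\tau_{z-1}\tau_z)\,\partial_{z-1}=2\,\partial_{z-1}\partial_z.$$

The joint contribution of these two pivots is thus twice a mixed difference over $|A|+1$ gaps of $(\vec e,p)$, of total length $\mathrm{len}(A)$. It is $O(mb)$.

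There are fewer than $\mathrm{len}(A)$ such positions, so

$$\|\partial_AM\|=O\!\left(b\Big(1+\frac{m\,\mathrm{len}(A)}N\Big)\right)=O\!\left(m^{|A|}2^{-(\lambda-3m/N)\,\mathrm{len}(A)}\right).$$

**Step 3: the update.** The pair $(R,M)$ is now $(O(m),\lambda-3m/N)$-decaying. Apply Lemma 3 to $\Psi$. For $k=2$ a tuple has at most one gap, so ReLU is allowed. $\square$

### B.3 Resetting the Prefactor

A cut in a gap of length at least two does not change an initial state. The initial states are therefore $(2W,1)$-decaying, and hence $(N^{1/3},1)$-decaying for large $N$.

Each block adds $O(1)$ to a state. For $L\le\log^2N$ and large $N$, all states and all their mixed differences thus have norm at most $N^{1/6}$. Taking the geometric mean of this bound and the decay bound shows that

$$(N^{1/2},\lambda)\text{-decaying}\quad\Longrightarrow\quad(N^{1/3},\lambda/2)\text{-decaying}. \tag{3}$$

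Put $J=\lfloor\log N/(6\log C_1)\rfloor$. Suppose the states are $(N^{1/3},\lambda)$-decaying with $\lambda\ge N^{-1/3}$. Over the next $J$ or fewer blocks, Lemma 4 keeps $m\le N^{1/2}$ and lowers the rate by at most $3JN^{-1/2}\le\lambda/2$. By (3), the resulting states are $(N^{1/3},\lambda/4)$-decaying.

Choose $c\le 1$ so small that $4^{-\lceil L/J\rceil}\ge N^{-1/3}$ whenever $L\le c\log^2N$ and $N$ is large. Then the final states are $(N^{1/3},1/\xi_0)$-decaying, where

$$\xi_0=4^{\lceil L/J\rceil}\le2^{C(1+L/\log N)}.$$

The tuple $(u,v,\dots,v)$ has one gap, of length $r$. So the signal is at most $2dWN^{1/3}2^{-r/\xi_0}\le N2^{-r/\xi_0}$. For $r=\lfloor(N-3)/2\rfloor$ this is below $2^{-\sqrt N}$, because $\xi_0\le N^{1/3}$. $\square$

## C Details of the Constructions

### C.1 Registers

We store a vector $z$ of $m\le6$ registers as $(z,-z,c,-c)$, where $c^2=1-(m+1)\varepsilon$. This vector has mean zero. With gain $(m+1)^{-1/2}$, either normalization exposes exactly

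$$\tilde z=z\big/\sqrt{1+\|z\|_2^2}.$$

Sublayers write opposite increments to the two copies of $z$. Both activations $g$ satisfy $g(x)-g(-x)=x$, so an FFN can compute an affine function of $\tilde z$.

We prove Theorem 5 at order two. A higher-order network simulates order two by ignoring its other entries, whose key and value factors are set to $1$ (multiplicative) or $0$ (additive).

### C.2 Multiplicative Attention: Theorem 5(a)

Use one register $x_{uv}$, initially $W$ on edges and $0$ elsewhere. Put $\sigma(x)=x/\sqrt{1+x^2}$ and $y_p=\sigma(x_{up})\sigma(x_{pv})$. The head has dimension one, constant query $\beta$, and key and value $y_p$. The block performs

$$x_{uv}\leftarrow x_{uv}+\frac{\sum_pe^{\beta y_p}y_p}{\sum_pe^{\beta y_p}},\qquad\text{then}\qquad x_{uv}\leftarrow x_{uv}+W\sigma(x_{uv}).$$

The output is $x_{uv}$. Entries never decrease, and they stay zero between different components. The logits lie in $[0,\beta]$.

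Call a pair *saturated* if its entry is at least $W$. Suppose $(u,v)$ has $s\ge1$ pivots $p$ with both $(u,p)$ and $(p,v)$ saturated. Each has $y_p\ge1-W^{-2}\ge1/W$ and $\beta y_p\ge\beta-1$. Let $S$ be the sum of $e^{\beta y_p}$ over all pivots with $y_p\ge1/W$, so that $S\ge se^{\beta-1}$. Every other pivot has $e^{\beta y_p}\le e$. The head therefore returns at least

$$\frac1W\cdot\frac S{S+eN}\ \ge\ \frac{\min(1,s2^{-h})}{15W}.$$

The FFN step is increasing in $x$. It multiplies any $x\in(0,1]$ by at least $1+W/2$, and adds at least $W/2$ to any $x\ge1$. Hence $(u,v)$ is saturated after $O(1+(h-\log s)_+/\log W)$ blocks.

Suppose all pairs at distances $1,\dots,\rho$ are saturated, and let $\rho<\rho'\le2\rho$. A pair at distance in $(\rho,\rho']$ has at least $2\rho-\rho'+1$ such pivots on a shortest path. Grow the radius from $1$ to $2$, and then through $2^{t-1}\to3\cdot2^{t-2}\to2^t$ for $t=2,\dots,T$. Each step of the $t$-th doubling has $s\ge2^{t-2}$. The total depth is $O(T+\Phi/\log W)$, and $\Phi\le h\min(T,h)$. $\square$

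### C.3 Additive Attention: Theorem 5(b)

Put $\eta=N^{-4}$ and store $z=\eta\cdot(A,I,U,S)$. While these four values are $O(1)$, normalization perturbs them by $O(\eta^2)$.

ReLU is positively homogeneous. With biases scaled by $\eta$, an FFN can therefore *assign* a one-hidden-layer ReLU function to a register: it adds the function and subtracts the register's normalized value. The function is evaluated at the perturbed arguments, and the result has a further error $O(\eta^2)$. Unused attention sublayers output zero.

The register $I_{uv}=\mathbf 1[u=v]$ never changes. At the start of phase $t=0,\dots,T-1$ we maintain

$$A=E+O(\eta^2),\qquad S=O(\eta^2),\qquad\text{where }E_{uv}=\mathbf 1[\mathrm{dist}(u,v)\le2^t].$$

The initialization provides this for $t=0$. Each phase has four steps.

**Step 1.** Uniform attention with value $A_{pv}$ makes $S_{uv}=q_v+O(\eta^2)$, where $q_v=\frac1N\sum_pE_{pv}$. Assign $U\leftarrow A/N-\min(S,I)$ and $S\leftarrow0$. Then $U=U^*+O(\eta^2)$, where

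$$U^*_{uv}=E_{uv}/N-q_v\mathbf 1[u=v].$$

Every column of $U^*$ sums to zero.

**Step 2.** Attend with logit $\eta A_{up}$ and value $U_{pv}$, adding the result to $S$. Since $E$ is symmetric, the weights are $\frac1N\big(1+\eta(E_{up}-q_u)+O(\eta^2)\big)$. The zero column sums give

$$S_{uv}=\frac\eta{N^2}(E^2)_{uv}-\frac\eta NE_{uv}q_v+O(\eta^2).$$

**Step 3.** Put $g=\min(W,N)$, and let $J$ be least with $g^J\ge N^6$, so that $g^J\le N^7$. Assign $S\leftarrow\max(-1,\min(1,gS))$ a total of $J$ times. The accumulated error is $O(g^J\eta^2)=O(1/N)$. If $E_{uv}=0$, then $S_{uv}=\mathbf 1[(E^2)_{uv}>0]+o(1)$. In all cases $S_{uv}\ge-1-o(1)$.

**Step 4.** Assign $A\leftarrow\theta(S+2A)$ and $S\leftarrow0$, where $\theta(x)=2(x-\frac14)_+-2(x-\frac34)_+$. For large $N$, the value of $\theta$ is exactly $\mathbf 1[\mathrm{dist}(u,v)\le2^{t+1}]$. The invariant is restored, and errors do not carry over between phases.

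After $T$ phases, assign $S\leftarrow A-\frac12$. Then repeat $z_S\leftarrow z_S+W\tilde z_S$, where $z_S$ is the stored coordinate. This preserves signs and multiplies a positive $z_S\le1$ by at least $1+W/2$. After $O(1+\log N/\log W)$ repetitions, the output $z_S$ is at least $1$ on pairs within distance $2^T$ and negative on all others.

Each phase also takes $O(1+\log N/\log W)$ blocks. All logits are $O(\eta)$, so all attention weights are at most $2/N$. $\square$

### C.4 Order Three: Proposition 6

For each two-element set $\{i,j\}\subset\{1,2,3\}$, let $l$ be the remaining index, and keep registers $x^{ij}$ and $y^{ij}$. Initially $y^{ij}=0$, and $x^{ij}$ indicates that entries $i$ and $j$ are equal or adjacent. Using uniform attention and then the FFN, each block performs

$$x^{ij}_{\vec e}\leftarrow x^{ij}_{\vec e}+\frac1N\sum_p\tilde y^{ij}_{\vec e[l\leftarrow p]},\qquad y^{ij}_{\vec e}\leftarrow y^{ij}_{\vec e}+\min(\tilde x^{il}_{\vec e},\tilde x^{lj}_{\vec e}).$$

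By induction, $x^{ij}$ and $y^{ij}$ are nonnegative, and both vanish when entries $i$ and $j$ lie in different components. Each register grows by at most $1$ per block. Over $T+1$ blocks, where $T=\lceil\log r\rceil$, normalization therefore divides by at most $K=O(T)$.

Suppose that after some attention sublayer, every $x^{ij}$ is at least $\mu$ whenever its two entries are within distance $2^t$. Take two entries within distance $2^{t+1}$, and a midpoint as the third entry. The FFN makes $y^{ij}\ge\mu/K$ on that triple. The next attention sublayer then makes $x^{ij}\ge\mu/(K^2N)$ for every choice of third entry.

After $T+1$ blocks, the output $x^{12}$ is at least $(K^2N)^{-T}=N^{-O(\log r)}$ on all pairs within distance $r$. $\square$
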